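# Sample Thresholds for Stochastic Submodular Maximization: From Non-monotone Objectives to Monotonicity in Expectation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many sampled functions are needed to maximize an expected submodular function over a matroid of rank $r$ on $n$ elements. We assume that the samples are nonnegative, submodular and zero on the empty set, and that each singleton value has second moment at most $s^2$. We determine the largest ratio $\alpha$ for which $O_\epsilon(\log(en/r))$ samples guarantee expected value $\alpha\,\mathrm{OPT}-\epsilon rs$.

For non-monotone objectives this threshold is exactly $1/4$. When the expected function is monotone but the samples need not be, it is exactly
$$\frac{3e-4}{4e-4}=0.6045\ldots,$$
strictly below $1-1/e$. If the expected function has curvature at most $c$, it is $1-ce/(4e-4)$. For every larger ratio and small enough $\epsilon$, any algorithm needs $\Omega(r)$ samples, even if $n=O(r)$, computation is unlimited, and every sample is revealed in full. As a consequence, no algorithm using one sample per iteration can attain the discrete $1/e$ and $1-1/e$ error bounds of Mokhtari, Hassani and Karbasi (2018) when the samples may be non-monotone.

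## 1 Introduction

In recommendation and data summarization, a set is often chosen to serve a population that can only be sampled. Consider a ground set $V$ of size $n$, a matroid $\mathcal I$ of rank $r$, and a random set function $\tilde f(\cdot,\mathbf z)$ with unknown distribution. The task is to approximate
$$\mathrm{OPT}:=\max_{S\in\mathcal I}f(S),\qquad f(S):=\mathbb E[\tilde f(S,\mathbf z)],\tag{1}$$
from $T$ independent realizations of $\tilde f$.

Mokhtari et al. (2018) showed that conditional gradient methods reach the ratios $1-1/e$ for monotone $f$ and $1/e$ for non-monotone $f$ as $T$ grows. Their discrete results have two distinctive features. Monotonicity is required only of $f$, and the noise is measured only through a bound $s^2$ on the singleton moments $\mathbb E[\tilde f(\{j\},\mathbf z)^2]$. We ask which ratios these hypotheses support when $T$ is small compared with $r$.

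Call $\alpha\,\mathrm{OPT}-\mathbb E[f(S)]$ the *$\alpha$-error* of an algorithm with output $S$. Throughout, the realizations are nonnegative, submodular and zero on the empty set, so $\mathrm{OPT}\le rs$. The *sample threshold* of a class of instances is the supremum of the $\alpha$ such that, for every $\epsilon>0$, $O_\epsilon(\log(en/r))$ samples give $\alpha$-error at most $\epsilon rs$ on the whole class. This guarantee is multiplicative whenever $\mathrm{OPT}=\Omega(rs)$.

The thresholds are governed by an asymmetry. An element can add no more than its singleton value to a set, but it can destroy the entire value of that set. Losses can therefore be concentrated on events too rare to be observed. Our contributions are as follows.

(i) For *non-monotone objectives*, the threshold is $1/4$. Even without a constraint, $o(r)$ samples do not improve on the ratio of a uniformly random set.

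(ii) For *objectives that are monotone in expectation*, the threshold is $(3e-4)/(4e-4)$. If $f$ has curvature at most $c$, it is $1-ce/(4e-4)$. The classical ratio $1-c/e$ becomes the threshold when every realization is also monotone.

(iii) For every fixed ratio *above these thresholds*, the worst-case error is $\Omega(rs\min\{1,\sqrt{r/T}\})$ for large $r$, on instances with $n=O(r)$. This order is optimal for such $n$.

Section 2 reviews earlier work, and Section 3 gives the model and the ascent method. Section 4 treats non-monotone objectives (Theorems 3 and 4), and Section 5 treats monotonicity in expectation (Theorems 6 and 8). Section 6 draws the consequences for stochastic continuous greedy (Corollary 9), and Section 7 concludes.

**Notation.** For a vector $\mathbf a$, we write $a(S)=\sum_{j\in S}a_j$ and let $\mathbf a^+,\mathbf a^-\ge\mathbf 0$ be its positive and negative parts. Scalar functions act on vectors coordinatewise. The vector $\mathbf 1_S$ is the indicator of $S$. A realization of $\tilde f$ is denoted by $\varphi$. The multilinear extensions of $f,\varphi,k$ are $F,\Phi,K$. We set
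$$\beta:=1-1/e,\qquad \omega:=\sqrt{\log(en/r)/T}.$$

## 2 Related Work

**Stochastic and online maximization.** Problem (1) was studied by Karimi et al. (2017), Hassani et al. (2017) and Mokhtari et al. (2018). Hassani et al. (2020) obtained the optimal dependence $\epsilon^{-2}$ on the accuracy in the monotone continuous problem. Harvey et al. (2020) combined entropic mirror descent with the ratio $1-c/e-\epsilon$ for online monotone functions. Our bound for monotone realizations is a variant of theirs and serves as a baseline.

Without monotonicity, $O(T^{-1/2})$ error is now known at the ratios $1/e$ (Lu et al., 2026) and $4/9$ (Aggarwal and Lu, 2026). Aggarwal and Du (2026) raised the online ratio to $2\sqrt3-3$. Bounds of this kind scale with the Euclidean size of a stochastic gradient, which can be of order $rs$ here. Theorem 4 shows that the resulting dependence on the rank is unavoidable for every ratio above $1/4$.

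**Exact value queries.** With polynomially many exact values of $f$, the optimal ratio is $1-1/e$ in the monotone case (Nemhauser and Wolsey, 1978; Calinescu et al., 2011) and $1-c/e$ under curvature (Sviridenko et al., 2017). Chen et al. (2027) characterize the optimal non-monotone ratio $\chi\in[0.464,0.471]$. These barriers vanish under unlimited computation, whereas ours remain.

The number $1/4$ is familiar as the ratio of a random set (Feige et al., 2011) and of subsampled greedy (Harshaw et al., 2021). It is also a query barrier over general convex sets (Mualem and Feldman, 2023). The sample lower bounds of Balkanski et al. (2017) concern a different model, in which a sample is a single pair $(S,f(S))$.

| Mean $f$ | Realizations | Mokhtari et al. | Exact queries | Sample threshold |
|---|---|---|---|---|
| non-monotone | may be non-monotone | $1/e$ | $\chi$ | $1/4$ |
| monotone | may be non-monotone | $1-1/e$ | $1-1/e$ | $\frac{3e-4}{4e-4}$ |
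| curvature $\le c$ | may be non-monotone | $\frac{1-e^{-c}}{c}$ | $1-c/e$ | $1-\frac{ce}{4e-4}$ |
| curvature $\le c$ | monotone | $\frac{1-e^{-c}}{c}$ | $1-c/e$ | $1-c/e$ |

*Table 1: Ratios under a matroid constraint. The last column is proved in this paper.*

**Techniques.** Integrating gradients along a path to obtain a linear comparison goes back to Filmus and Ward (2014) and Zhang et al. (2022), and was systematized by Pedramfar and Aggarwal (2024). Splitting off a modular part follows Sviridenko et al. (2017). Functions with one hidden optimum are classical (Nemhauser and Wolsey, 1978; Vondrák, 2013; Li et al., 2020). Indexing hard functions by subfamilies of a code appears in Balcan and Harvey (2011) and Feldman (2016). Lemma 7 combines these last two ideas.

## 3 Stochastic Ascent over a Matroid

### 3.1 Preliminaries

We delete the loops of the matroid and write $\mathcal C=\mathrm{conv}\{\mathbf 1_I:I\in\mathcal I\}$. The following conditions hold throughout.

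**Assumption 1.** Every realization $\varphi$ is nonnegative and submodular, and $\varphi(\emptyset)=0$.

**Assumption 2.** The values $a_j:=\varphi(\{j\})$ satisfy $\mathbb E[a_j^2]\le s^2$ for all $j\in V$.

An algorithm knows $\mathcal I$, $s$ and $T$, and returns a possibly random set $S\in\mathcal I$. In the lower bounds it sees all $2^n$ values of each sample. Our algorithms read only $O(n)$ values per sample, possibly on infeasible sets.

We use two known facts about a submodular function $k$ (Calinescu et al., 2011; Vondrák, 2013). First, the multilinear extension dominates the Lovász extension:
$$K(\mathbf x)\ge\int_0^1k(\{j:x_j>u\})\,du.\tag{2}$$
Second, randomized pipage rounding turns any $\mathbf x\in\mathcal C$ into a set $S\in\mathcal I$ with $\mathbb E[k(S)]\ge K(\mathbf x)$. It does not evaluate $k$, and $k$ need not be monotone.

### 3.2 Clipped Mirror Ascent

All our algorithms use one update. Its direction has a part $\mathbf g_t$ controlled coordinatewise and an optional part $\mathbf g_t'$ controlled in Euclidean norm. Given $G>0$ and $\sigma\ge0$, set $\eta=\omega/G$ and $\nu=\sigma\sqrt{T/r}$. Let $B_h$ be the Bregman divergence of
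$$h(\mathbf x)=\frac1\eta\sum_j(x_j\log x_j-x_j)+\frac\nu2\|\mathbf x\|^2.$$

> **Algorithm 1: Clipped Mirror Ascent**
>
> **Require:** a direction rule and a map $o$ with $\mathbf 0\le o(\mathbf x)\le\mathbf x$. Set $\mathbf x_1=\arg\min_{\mathcal C}h$.
>
> For $t=1,\dots,T$:
> 1. Draw a fresh realization and compute $\mathbf g_t,\mathbf g_t'$ at $\mathbf x_t$.
> 2. Clip each coordinate of $\mathbf g_t$ to $[-1/\eta,1/\eta]$ to obtain $\hat{\mathbf g}_t$.
> 3. Set $\mathbf x_{t+1}=\arg\max_{\mathbf x\in\mathcal C}\{\langle\hat{\mathbf g}_t+\mathbf g_t',\mathbf x\rangle-B_h(\mathbf x,\mathbf x_t)\}$.
>
> Return the pipage rounding of $o(\mathbf x_t)$ for a uniformly random $t\in\{1,\dots,T\}$.

Step 3 is a convex program, so the method is not projection-free. Its analysis is a standard mirror descent argument.

**Lemma 1.** *Suppose that, conditionally on the past, $\mathbb E[g_{t,j}^2]\le G^2$ for all $j$ and $\mathbb E\|\mathbf g_t'\|^2\le\sigma^2$. Then every fixed $Y\in\mathcal I$ satisfies*
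$$\frac1T\sum_{t=1}^T\mathbb E\langle\mathbf g_t+\mathbf g_t',\mathbf 1_Y-\mathbf x_t\rangle\le3rG\omega+\sigma\sqrt{r/T}.$$

**Proof.** See Appendix A. ∎

To avoid paying for the rank in samples, it therefore suffices to find directions whose coordinates are $O(a_j)$ in absolute value.

## 4 Non-monotone Submodular Maximization

### 4.1 Convergence Analysis

Let $\Delta_j(R)=\varphi(R\cup\{j\})-\varphi(R)$. Given $\mathbf x$, let $R_\tau$ contain each $j$ independently with probability $1-e^{-\tau x_j}$. We consider two direction rules.

- **Rule A.** Draw $\tau\in[0,\log2]$ with density $\frac23e^{2\tau}$. Use $\mathbf g=\frac38\boldsymbol\Delta^+(R_\tau)$, $\mathbf g'=\mathbf 0$ and $o(\mathbf x)=\mathbf 1-2^{-\mathbf x}$.
- **Rule B.** Draw $\tau\in[0,1]$ with density $e^{\tau-1}/\beta$. Use $\mathbf g=\beta\boldsymbol\Delta^+(R_\tau)$, $\mathbf g'=-\beta\boldsymbol\Delta^-(R_\tau)$ and $o(\mathbf x)=\mathbf 1-e^{-\mathbf x}$.

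Rule A discards all negative marginals. Rule B keeps them, and its inequality below is due to Lu et al. (2026).

**Lemma 2.** *Fix $\varphi$ satisfying Assumption 1, $\mathbf x\in[0,1]^n$ and $Y\subseteq V$. Then*
$$\Phi(o(\mathbf x))+\mathbb E\langle\mathbf g+\mathbf g',\mathbf 1_Y-\mathbf x\rangle\ge\alpha\,\varphi(Y),$$
*with $\alpha=1/4$ for Rule A and $\alpha=1/e$ for Rule B.*

**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 1 with Rule A, $G=s$ and $\sigma=0$ satisfies*
$$\mathbb E[f(S)]\ge\tfrac14\mathrm{OPT}-3rs\omega.$$
*With Rule B, $G=s$ and $\sigma=rs$, it satisfies*
$$\mathbb E[f(S)]\ge\tfrac1e\mathrm{OPT}-3rs\omega-rs\sqrt{r/T}.$$

**Proof.** See Appendix B for both statements. ∎

The second guarantee is vacuous until $T$ exceeds $r$. We show next that its last term is necessary for every ratio above $1/4$.

### 4.2 Lower Bound

**Theorem 4.** *For each $\alpha\in(1/4,1]$ there is $\epsilon>0$ with the following property. Let $s>0$, $n\ge r\ge1/\epsilon$ and $T\ge1$. For every algorithm using $T$ samples, some instance with the constraint $|S|\le r$ satisfies Assumptions 1 and 2 and has*
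$$\alpha\,\mathrm{OPT}-\mathbb E[f(S)]\ge\epsilon\,rs\min\{1,\sqrt{r/T}\}.\tag{3}$$
*If $T\le\epsilon r$, the instance can be chosen with $\mathrm{OPT}\ge rs/6$ and with $a_j\le s$ in every realization.*

**Proof.** See Appendix C. ∎

The hard realizations are the directed cut functions $|S|\cdot\mathbb 1[j\notin S]$, with $j$ drawn from a small hidden set. An optimal solution avoids that set, but each sample exposes only one of its elements.

The order in (3) is optimal for every $\alpha\le1$ when $n=O(r)$. To see this, apply Lemma 1 to the rank-one matroid on the ground set $\mathcal I$, with gains $\varphi(I)$ and $G=rs$. Since $|\mathcal I|\le(en/r)^r$, this inefficient algorithm has $1$-error at most $5r^{3/2}s\omega$. The error is also trivially at most $rs$.

## 5 Monotonicity in Expectation

We now add a condition on the mean alone, with a parameter $c\in(0,1]$ known to the algorithm.

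**Assumption 3.** For all $j$, $f(V)-f(V\setminus\{j\})\ge(1-c)f(\{j\})$.

This says that $f$ is monotone with curvature at most $c$. For $c=1$ it is just monotonicity. Set
$$\delta:=\frac1{4\beta}=\frac e{4e-4}=0.3954\ldots$$

### 5.1 Convergence Analysis

Fix $\Lambda>0$. For a realization $\varphi$, define
$$b_j=\varphi(V)-\varphi(V\setminus\{j\}),\qquad J=\{j:b_j<-\Lambda a_j\},\qquad k(S)=\varphi(S)-b(S\setminus J).$$
Every marginal of $\varphi$ at $j$ lies in $[b_j,a_j]$. Thus $J$ holds the elements whose marginals may be too negative to enter the direction. We freeze these coordinates and follow a greedy path in the others.

- **Rule C.** Draw $\tau\in[0,1]$ with density $e^{\tau-1}/\beta$. Let $R_\tau$ contain each $j$ independently, with probability $x_j$ if $j\in J$ and $\tau x_j$ otherwise. Put $\kappa_j=\min\{1,\delta/(1-x_j)\}$, with $\kappa_j=1$ if $x_j=1$. Use $\mathbf g'=\mathbf 0$, $o(\mathbf x)=\mathbf x$ and
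$$g_j=\mathbb 1[j\notin J]\Big(\beta\big[k(R_\tau\cup\{j\})-k(R_\tau\setminus\{j\})\big]+(1-\kappa_j)b_j\Big)+(1-c)\kappa_ja_j.\tag{4}$$

**Lemma 5.** *Fix $\varphi$ satisfying Assumption 1, $\mathbf x\in[0,1]^n$ and $\mathbf y=\mathbf 1_Y$. Let $\mu_j=\delta y_j-\kappa_j(y_j-x_j)$. Then $\mu_j\ge0$, $|g_j|\le(\Lambda+2)a_j$, and*
$$\Phi(\mathbf x)+\mathbb E\langle\mathbf g,\mathbf y-\mathbf x\rangle\ge(1-c\delta)\varphi(Y)+\sum_j\mu_j\big(b_j-(1-c)a_j\big)-a(J\cap Y).\tag{5}$$

**Proof.** See Appendix D. ∎

The sum in (5) can be very negative for one realization. However, the multipliers $\mu_j$ do not depend on the realization, so Assumption 3 makes the mean of this sum nonnegative. The algorithm never has to estimate it.

**Theorem 6.** *Under Assumptions 1–3, Algorithm 1 with Rule C, $G=(\Lambda+2)s$ and $\sigma=0$ satisfies*
$$\mathbb E[f(S)]\ge\Big(1-\frac{ce}{4e-4}-\frac1\Lambda\Big)\mathrm{OPT}-3(\Lambda+2)rs\omega.$$
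*If every realization is also monotone, the same rule with $1/e$ in place of $\delta$ and $G=2s$ gives $\mathbb E[f(S)]\ge(1-c/e)\mathrm{OPT}-6rs\omega$.*

**Proof.** See Appendix E. ∎

Every fixed ratio below $1-c\delta$ is thus reached with error $\epsilon rs$ from $O(\epsilon^{-2}\log(en/r))$ samples. Taking $\Lambda=2/\epsilon$ reaches $1-c\delta$ itself with $O(\epsilon^{-4}\log(en/r))$ samples.

### 5.2 Lower Bound

A function with one hidden optimum cannot defeat an algorithm that reads all its values. We need functions in which any subfamily of exponentially many candidates can be made optimal at once.

**Lemma 7.** *For each $\theta\in(0,1/8)$ there are integers $m,d$ such that the following holds for all $N\ge1/\theta$. On a set $V_1$ of size $mN$ there is a family $\mathcal W$ of at least $2^N$ sets of size $N$. For every $\mathcal A\subseteq\mathcal W$ there is a function $M_{\mathcal A}:2^{V_1}\to[0,1]$ such that:*

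*(a) $M_{\mathcal A}$ is monotone and submodular, $M_{\mathcal A}(\emptyset)=0$, and $M_{\mathcal A}(\{j\})\le1/N$.*

*(b) $M_{\mathcal A}(A)=1-4\theta$ for every $A\in\mathcal A$.*

*(c) If $|S|\le N$, then at most $d$ sets $A\in\mathcal W$ satisfy $|S\cap A|\ge\theta N$. If $\mathcal A$ contains none of them, then $M_{\mathcal A}(S)\le\beta$.*

**Proof.** See Appendix F. ∎

**Theorem 8.** *Let $c\in(0,1]$ and $1-ce/(4e-4)<\alpha\le1$. There is $\epsilon>0$ with the following property. Let $s>0$, $r\ge1/\epsilon$ and $T\ge1$. For every algorithm using $T$ samples, (3) holds on some instance satisfying Assumptions 1–3, over a partition matroid of rank $r$ with $n\le r/\epsilon$. If $T\le\epsilon r$, the instance can be chosen with $\mathrm{OPT}\ge rs/6$ and with $a_j\le s$ in every realization.*

*If $\alpha>1-c/e$, the same conclusions hold with monotone realizations.*

**Proof.** See Appendix G. ∎

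The constant has a simple origin when $c=1$. We add to $M_{\mathcal A}$ a block of unit-value elements, of which a fraction $\rho$ may be chosen. Only a hidden fraction $\rho$ of them is safe. Each of the others occasionally erases the contribution of $M_{\mathcal A}$, just rarely enough that the mean stays monotone. An algorithm that cannot locate the safe elements obtains the ratio $\rho+\beta(1-\rho)^2$, whose minimum over $\rho$ is $1-1/(4\beta)$.

## 6 Consequences for Stochastic Continuous Greedy

Theorems 11 and 13 in the arXiv version of Mokhtari et al. (2018) concern monotone and non-monotone $f$, with $\alpha=1-1/e$ and $\alpha=1/e$ respectively. Their gradient estimator (Remark 9 there) uses one realization per iteration. With $m_f=\max_jf(\{j\})$ and $D=\sqrt r$, both theorems bound the $\alpha$-error by
$$\frac{15D}{T^{1/3}}\max\Big\{2\|\nabla F(\mathbf 0)\|,\ 2\sqrt n\,s+\sqrt{3r}\,m_fD\Big\}+\frac{m_frD^2}{2T}.\tag{6}$$

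**Corollary 9.** *No algorithm using $T$ samples has $(1/e)$-error at most a constant multiple of (6) on all instances satisfying Assumptions 1 and 2. The same is true of the $(1-1/e)$-error on those instances whose mean is monotone.*

**Proof.** Take $s=1$ and $T=r^2$ in Theorem 4 with $n=r$, or in Theorem 8 with $c=1$. The instances, constructed in Appendix C.2, have $n=O(r)$ and $m_f=O(r^{-1/2})$. Since $\|\nabla F(\mathbf 0)\|\le\sqrt n\,m_f$, expression (6) is $O(r^{1/3})$. By (3), the error is $\Omega(r^{1/2})$. ∎

The derivation of (6) infers a variance bound from $\partial_j\Phi\le a_j$. This inference is valid for monotone realizations, but in general it leaves the negative part of $\partial_j\Phi$ uncontrolled. The continuous theorems of that paper assume a variance bound directly, and Corollary 9 does not contradict them. For the non-monotone discrete problem, Rule B supplies a replacement bound, which is optimal up to a constant when $T\ge r$ and $\log(en/r)=O(r)$.

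## 7 Conclusion

For nonnegative submodular samples with bounded singleton moments, the ratios attainable from $O_\epsilon(\log(en/r))$ samples differ from those attainable with exact values. The threshold is $1/4$ without monotonicity and $(3e-4)/(4e-4)$ with monotonicity in expectation. Exceeding either one requires a number of samples linear in the rank. We have not determined whether the $\epsilon^{-4}$ dependence exactly at the second threshold is necessary.

## Appendix A. Proof of Lemma 1

Since there are no loops, $\mathcal C$ contains a strictly positive vector. The entropy has slope $-\infty$ at zero, so all iterates are strictly positive. Let $\mathbf y=\mathbf 1_Y$ and $\mathbf v=\hat{\mathbf g}_t+\mathbf g_t'$. The optimality of $\mathbf x_{t+1}$ gives
$$\langle\mathbf v,\mathbf y-\mathbf x_t\rangle\le B_h(\mathbf y,\mathbf x_t)-B_h(\mathbf y,\mathbf x_{t+1})+\big[\langle\mathbf v,\mathbf x_{t+1}-\mathbf x_t\rangle-B_h(\mathbf x_{t+1},\mathbf x_t)\big].$$
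In the bracket, pair $\hat{\mathbf g}_t$ with the entropic part of $B_h$ and $\mathbf g_t'$ with the quadratic part. Maximizing each pair separately bounds the bracket by
$$\frac1\eta\sum_jx_{t,j}\big(e^{\eta\hat g_{t,j}}-1-\eta\hat g_{t,j}\big)+\frac{\|\mathbf g_t'\|^2}{2\nu}.$$
The last term is absent if $\sigma=0$. Since $e^u-1-u\le u^2$ for $|u|\le1$, the expectation is at most $rG\omega+\frac\sigma2\sqrt{r/T}$.

For $\mathbf x\in\mathcal C$, concavity and $x(V)\le r$ give $\sum_j(x_j-x_j\log x_j)\le r\log(en/r)$. Hence
$$\frac{B_h(\mathbf y,\mathbf x_1)}T\le\frac{h(\mathbf y)-h(\mathbf x_1)}T\le rG\omega+\frac\sigma2\sqrt{r/T}.$$
Finally, $|g_{t,j}-\hat g_{t,j}|\le\eta g_{t,j}^2/4$ and $\|\mathbf y-\mathbf x_t\|_1\le2r$. Clipping therefore costs at most $rG\omega/2$ per round in expectation. Summing over $t$ proves the claim. ∎

## Appendix B. Proofs of Lemma 2 and Theorem 3

Let $\mathbf y=\mathbf 1_Y$ and $H(\tau)=\mathbb E[\varphi(R_\tau)]=\Phi(\mathbf 1-e^{-\tau\mathbf x})$. Then $H(0)=0$, and the chain rule gives $H'(\tau)=\mathbb E\langle\boldsymbol\Delta(R_\tau),\mathbf x\rangle$.

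By submodularity, $\langle\boldsymbol\Delta(R),\mathbf y\rangle\ge\varphi(R\cup Y)-\varphi(R)$. Every element lies in $R_\tau$ with probability at most $1-e^{-\tau}$. Applying (2) to the nonnegative function $\varphi(\cdot\cup Y)$ thus gives $\mathbb E[\varphi(R_\tau\cup Y)]\ge e^{-\tau}\varphi(Y)$. For each fixed $\tau$ we obtain
$$\mathbb E\langle\boldsymbol\Delta(R_\tau),\mathbf y-\mathbf x\rangle\ge e^{-\tau}\varphi(Y)-H(\tau)-H'(\tau).\tag{7}$$
Multiply (7) by $e^{\tau-1}$ and integrate over $[0,1]$. The right side becomes $\varphi(Y)/e-H(1)$, which proves the lemma for Rule B.

For Rule A, let $Z=\{j:\Delta_j(R)<0\}$. Then $0\le\varphi(R\cup Z)\le\varphi(R)+\sum_{j\in Z}\Delta_j(R)$, so
$$\|\boldsymbol\Delta^-(R)\|_1\le\varphi(R).\tag{8}$$
Since $\boldsymbol\Delta^+=\boldsymbol\Delta+\boldsymbol\Delta^-$ and $y_j-x_j\ge-1$, (7) and (8) imply
$$\mathbb E\langle\boldsymbol\Delta^+(R_\tau),\mathbf y-\mathbf x\rangle\ge e^{-\tau}\varphi(Y)-2H(\tau)-H'(\tau).$$
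Multiply by $e^{2\tau}/4$ and integrate over $[0,\log2]$. The left side becomes $\mathbb E\langle\mathbf g,\mathbf y-\mathbf x\rangle$, and the right side becomes $\varphi(Y)/4-H(\log2)$. This proves Lemma 2.

For Theorem 3, both rules have $0\le g_j\le a_j$, so $G=s$ is valid. Given $\mathbf x_t$, the set $R_\tau$ is independent of the fresh realization. For Rule B, (8) and $\varphi(R)\le a(R)$ therefore give
$$\mathbb E\|\mathbf g'\|^2\le\beta^2s^2\,\mathbb E|R_\tau|^2\le\beta^2s^2(r+r^2)\le r^2s^2.$$
Apply Lemma 2 at $\mathbf x_t$ with $Y$ optimal, take expectations, and average over $t$. Lemma 1 bounds the linear terms. Since $o(\mathbf x_t)\in\mathcal C$, rounding loses nothing in expectation. ∎

## Appendix C. Proof of Theorem 4

By scaling, we take $s=1$. Say that a class of instances is *hard at $\alpha_*$* if, for every $\theta\in(0,1/8)$, there is $\zeta>0$ with the following property. For every $N\ge1/\zeta$ there is a finitely supported prior on instances in the class, over one matroid of rank at most $2N$ with at most $N/\zeta$ elements, such that:

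- every instance has $\mathrm{OPT}\ge(1-4\theta)N$, and $a_j\le1$ in every realization;
- every algorithm with $T\le\zeta N$ samples has $\mathbb E[f(S)]\le(\alpha_*+4\theta)N$ on average over the prior.

### C.1 Hardness at 1/4

Let $B$ be a uniformly random $q$-subset of an $N$-set. Given $B$, let $j_0,j_1,\dots,j_T$ be independent and uniform in $B$. Suppose a subset $S$ is chosen from $j_1,\dots,j_T$ and independent randomness. We claim that, conditionally on this information,
$$\Pr[j_0\notin S]\le1-\frac{|S|}N+\frac Tq.\tag{9}$$
We may assume $T<q$. If $i\le T$ distinct elements were observed, the posterior of $B$ is uniform on the $q$-sets containing them. An observed element equals $j_0$ with probability $1/q$. Any other element does so with probability $(q-i)/(q(N-i))$. Both probabilities are at least $(1-T/q)/N$, which gives (9).

Now take $q=\lceil\theta N\rceil$, impose no constraint, and let
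$$\varphi(S)=|S|\cdot\mathbb 1[j\notin S],\qquad j\text{ uniform in }B.$$
This is the cut function of the arcs from all other elements to $j$. It satisfies Assumption 1, and its singleton values are at most one. The complement of $B$ has value $N-q$.

Evaluate the algorithm's output on the fresh sample $j_0$. By (9),
$$\mathbb E[f(S)]\le\mathbb E\big[|S|(1-|S|/N)\big]+NT/q\le N/4+NT/q.$$
The choice $\zeta=\theta^2$ proves hardness at $1/4$.

### C.2 From hardness to the error bound

This step applies to each of our classes. Given $\alpha>\alpha_*$, choose $\theta$ such that
$$2\xi:=\alpha(1-4\theta)-\alpha_*-4\theta>0,$$
and put $T_0=\lfloor\zeta N\rfloor$. If $T\le T_0$, the average $\alpha$-error is at least $2\xi N$.

If $T>T_0$, let $p=\xi T_0/(2T)$. Independently replace each sample $\varphi$ by $\varphi/\sqrt p$ with probability $p$, and by the zero function otherwise. The new instances remain in the class and satisfy Assumption 2 with $s=1$. Their mean is $\sqrt p\,f$, so in particular $m_f\le\sqrt p$.

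By Markov's inequality, more than $T_0$ samples are retained with probability at most $\xi/2$. The positions of the retained samples are independent of the instance. Given these positions, the algorithm can be simulated from that many samples of the original instance. Since $f\le2N$ on feasible sets, the average $\alpha$-error is at least
$$\sqrt p\,(2\xi N-\xi N)=\Omega\big(N\sqrt{N/T}\big).$$
In both cases, some instance has at least the average error.

For Theorem 4, take $N=r$ and add $n-r$ elements that affect no realization. The constraint $|S|\le r$ permits every subset of the original elements, so the bounds are unchanged. ∎

## Appendix D. Proof of Lemma 5

If $y_j=0$, then $\mu_j=\kappa_jx_j\ge0$. If $y_j=1$, then $\mu_j=\delta-\kappa_j(1-x_j)\ge0$.

Deleting an element $j$ from a set lowers $\varphi$ by at least $b_j$. Deleting all elements with $b_j>0$ leaves a nonnegative value, so
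$$\varphi(S)\ge b^+(S).\tag{10}$$
It follows that $k$ is nonnegative and submodular. Its marginals lie in $[0,a_j-b_j]$ for $j\notin J$, and in $[b_j,a_j]$ for $j\in J$.

For $j\notin J$, the large parenthesis in (4) lies in $[0,a_j]$ if $b_j\ge0$, and in $[-\Lambda a_j,(\Lambda+1)a_j]$ otherwise. The last term of (4) lies in $[0,a_j]$. This proves the bound on $|g_j|$.

Write $\mathbf g=\mathbf g^{(1)}+\mathbf g^{(2)}+\mathbf g^{(3)}$ for the three terms of (4), in order.

**Step 1: the greedy path.** Let $U=R_\tau\cap J$, whose law does not depend on $\tau$. Put
$$H(\tau)=\mathbb E[k(R_\tau)],\qquad W=\mathbb E[k(U\cup(Y\setminus J))].$$
The function $k$ is submodular and is nondecreasing in the elements outside $J$. Hence
$$\sum_{j\in Y\setminus J}\big[k(R_\tau\cup\{j\})-k(R_\tau\setminus\{j\})\big]\ge k(U\cup(Y\setminus J))-k(R_\tau).$$
The same differences, weighted by $x_j$ and summed over all $j\notin J$, have mean $H'(\tau)$. Using $H(0)\ge0$ and $H(1)=K(\mathbf x)$, we get
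$$\mathbb E\langle\mathbf g^{(1)},\mathbf y-\mathbf x\rangle\ge\int_0^1e^{\tau-1}\big(W-H(\tau)-H'(\tau)\big)d\tau\ge\beta W-K(\mathbf x).\tag{11}$$

**Step 2: the frozen elements.** The marginal bounds give $W\ge\mathbb E[k(U\cup Y)]-a(J\cap Y)$. Define
$$J_u=\{j\in J\setminus Y:x_j>u\},\qquad v(u)=\min\{\beta,\ \delta/(1-u)^2\}.$$
We have $k(Y\cup J_u)\ge\max\{0,k(Y)+b(J_u)\}$ and $0\le v\le\beta$. By (2),
$$\beta\,\mathbb E[k(U\cup Y)]\ge\int_0^1v(u)\big(k(Y)+b(J_u)\big)du=k(Y)\int_0^1v+\sum_{j\in J\setminus Y}b_j\int_0^{x_j}v.$$
Because $\delta=1/(4\beta)$, the two branches of $v$ meet at $1-u=1/(2\beta)$. Thus
$$\int_0^1v=\delta(2\beta-1)+\tfrac12=1-\delta,\qquad\int_0^{x_j}v\le\min\Big\{x_j,\frac{\delta x_j}{1-x_j}\Big\}=\kappa_jx_j.$$
Recall that $\kappa_jx_j=\mu_j$ for $j\notin Y$, that $\mu_j\ge0$ for all $j$, and that $b_j<0$ on $J$. Together with (11), this yields
$$K(\mathbf x)+\mathbb E\langle\mathbf g^{(1)},\mathbf y-\mathbf x\rangle\ge(1-\delta)k(Y)+\sum_{j\in J}\mu_jb_j-a(J\cap Y).\tag{12}$$

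**Step 3: the modular terms.** The identity $x_j+(1-\kappa_j)(y_j-x_j)=(1-\delta)y_j+\mu_j$ gives
$$\sum_{j\notin J}b_jx_j+\langle\mathbf g^{(2)},\mathbf y-\mathbf x\rangle=(1-\delta)b(Y\setminus J)+\sum_{j\notin J}\mu_jb_j.\tag{13}$$
Since $\kappa_j(y_j-x_j)=\delta y_j-\mu_j$ and $a(Y)\ge\varphi(Y)$, we also have
$$\langle\mathbf g^{(3)},\mathbf y-\mathbf x\rangle\ge(1-c)\delta\,\varphi(Y)-(1-c)\sum_j\mu_ja_j.\tag{14}$$
Adding (12), (13) and (14) gives (5). ∎

## Appendix E. Proof of Theorem 6

Apply (5) at $\mathbf x_t$ with $Y$ optimal, and average over the fresh realization. The $\mu_j$ are determined by $\mathbf x_t$ and $Y$, and Assumption 3 states that $\mathbb E[b_j-(1-c)a_j]\ge0$. The sum in (5) therefore has nonnegative mean.

Assumption 3 also gives $\mathbb E[b_j^-]\le\mathbb E[b_j^+]$. By the definition of $J$ and by (10),
$$\mathbb E[a(J\cap Y)]\le\frac{\mathbb E[b^-(Y)]}\Lambda\le\frac{\mathbb E[b^+(Y)]}\Lambda\le\frac{\mathrm{OPT}}\Lambda.$$
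Consequently,
$$\mathbb E[F(\mathbf x_t)]+\mathbb E\langle\mathbf g_t,\mathbf 1_Y-\mathbf x_t\rangle\ge(1-c\delta-1/\Lambda)\mathrm{OPT}.$$
Lemma 1 and rounding prove the first claim.

For monotone realizations, $\mathbf b\ge\mathbf 0$, so $J=\emptyset$, $|g_j|\le2a_j$ and $W=k(Y)$. Then (11) is already (12) with $\delta=1/e$. Step 3 and the inequality $\mu_j\ge0$ do not use the value of $\delta$, so the second claim follows in the same way. ∎

## Appendix F. Proof of Lemma 7

**The family.** Set $L=2+\log(1/(4\theta))$ and $d=\lceil2L/\theta\rceil$. Let $\gamma\in(0,\min\{\theta/2,L/d^2\}]$ be a constant, depending only on $\theta$, that is fixed below. Put $m=\lceil4^{1/\gamma}\rceil$ and $V_1=[N]\times[m]$.

Consider the $m^N$ sets with one element in each row. Each shares more than $\gamma N$ elements with at most $2^Nm^{(1-\gamma)N}$ of them. A greedy choice therefore gives a family $\mathcal W$ of size at least $m^{\gamma N}2^{-N}\ge2^N$ whose pairwise intersections have size at most $\gamma N$.

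Let $\Omega=\{\mathbf x\in[0,1/N]^{V_1}:x(V_1)\le L\}$. Call $A\in\mathcal W$ *heavy* at $\mathbf x$ if $x(A)\ge\theta$. At any $\mathbf x\in\Omega$, fewer than $d$ sets are heavy. Indeed, the union of $d$ heavy sets would have mass at least $d\theta-d^2\gamma/2>L$.

**The functions.** Fix a smooth nondecreasing function $\varrho$ equal to $0$ on $(-\infty,\theta]$ and to $1$ on $[2\theta,\infty)$. For $u\in[0,1]$, define
$$\psi(u)=(1-\theta)\int_0^u\varrho(t-\theta)\,dt,\qquad\lambda(u)=\int_0^u\frac{\psi(t)}{1-\psi(t)}\,dt.$$
Then $u-4\theta\le\psi(u)\le1-\theta$ and $1+\lambda'=1/(1-\psi)$. The function $\lambda$ is nondecreasing and vanishes on $[0,2\theta]$. Moreover,
$$0\le\lambda''\le(1-\theta)(1+\lambda')^2,\qquad1+\lambda(1)\ge\int_0^1\frac{du}{1-u+4\theta}\ge L-2.\tag{15}$$

For $A\in\mathcal A$, define weights that switch off the elements shared with other heavy sets:
$$w_{A,j}(\mathbf x)=\mathbb 1[j\in A]\prod_{A'\in\mathcal A\setminus\{A\},\ A'\ni j}\big(1-\varrho(x(A'))\big),\qquad u_A(\mathbf x)=\sum_jx_jw_{A,j}(\mathbf x).$$
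Note that $0\le u_A\le x(A)\le1$. Finally, let
$$\Gamma(\mathbf x)=x(V_1)+\sum_{A\in\mathcal A}\lambda(u_A(\mathbf x)),\qquad M_{\mathcal A}(S)=\min\big\{1-4\theta,\ 1-e^{-\Gamma(\mathbf 1_S/N)}\big\}.$$

**Derivatives.** Fix $\mathbf x\in\Omega$. The constants in $O(\cdot)$ below depend only on $\theta$, and not on $\gamma$, $N$ or $\mathcal A$.

Factors from sets that are not heavy equal one near $\mathbf x$. Hence the first and second partial derivatives of $w_{A,l}$ are $O(1)$. They vanish unless $l\in A\cap A'$ for some heavy $A'\ne A$, and such elements $l$ have total mass at most $d\gamma$. The weights are also nonincreasing in $\mathbf x$. It follows that
$$\partial_iu_A=w_{A,i}+O(\gamma),\qquad\partial_i\partial_ju_A=\partial_jw_{A,i}+\partial_iw_{A,j}+O(\gamma)\le O(\gamma).$$

Call $A$ *active* if $u_A>2\theta$. Only active sets contribute to the derivatives of the sum in $\Gamma$, and there are fewer than $d$ of them. If an active $A$ contains $i$, then $\varrho(x(A))=1$, so $w_{A',i}=0$ for all $A'\ne A$. Thus each $i$ has nonzero weight in at most one active set.

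Put $p_i=1+\sum_A\lambda'(u_A)w_{A,i}$, which lies in $[1,1/\theta]$. Then $\partial_i\Gamma=p_i+O(\gamma)$, and
$$\partial_i\partial_j\Gamma\le\sum_A\lambda''(u_A)w_{A,i}w_{A,j}+O(\gamma)\le(1-\theta)p_ip_j+O(\gamma).$$
For the last inequality, the sum has at most one nonzero term, to which we apply (15) and $(1+\lambda')w\le1+\lambda'w$.

We now fix $\gamma$ small enough that $\partial_i\Gamma\ge0$ and $\partial_i\partial_j\Gamma\le\partial_i\Gamma\,\partial_j\Gamma$ throughout $\Omega$. Then $1-e^{-\Gamma}$ has nonnegative first derivatives and nonpositive second derivatives on $\Omega$.

**The three properties.** It suffices to check monotonicity and submodularity on the quadruples $S$, $S\cup\{i\}$, $S\cup\{j\}$, $S\cup\{i,j\}$. If $|S|/N\ge L-2$, all four values equal $1-4\theta$. Otherwise the corresponding rectangle lies in $\Omega$, where $1-e^{-\Gamma}$ is monotone and submodular. Taking the minimum with a constant preserves these two properties together.

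For $|S|\le1$, all $u_A\le1/N\le\theta$, so $\Gamma=|S|/N$. This completes (a).

At $\mathbf 1_A/N$ with $A\in\mathcal A$, no other set is heavy. Hence $u_A=1$, and (15) gives (b).

If $|S|\le N$, then $\mathbf 1_S/N\in\Omega$, so fewer than $d$ sets are heavy. If none of them lies in $\mathcal A$, then $\Gamma=|S|/N\le1$. This gives (c). ∎

## Appendix G. Proof of Theorem 8

We prove hardness in the sense of Appendix C. Take the objects of Lemma 7, and set
$$\pi=\theta/d,\qquad\zeta=\min\Big\{\theta,\ \frac1{m+1},\ \frac1{2\log_2(1/\pi)}\Big\}.$$
Assume $N\ge1/\zeta$ and $T\le\zeta N$.

**Hiding the optimum.** Choose $A^*\in\mathcal W$ uniformly. A sampled family $\mathcal A$ contains $A^*$, and contains each other member of $\mathcal W$ independently with probability $\pi$. We may reveal the families $\mathcal A_1,\dots,\mathcal A_T$ to the algorithm.

All members of $\mathcal Z=\bigcap_t\mathcal A_t$ have the same likelihood, so the posterior of $A^*$ is uniform on $\mathcal Z$. Since $|\mathcal Z|-1$ is binomial with parameters $|\mathcal W|-1$ and $\pi^T$,
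$$\mathbb E\frac1{|\mathcal Z|}\le\frac1{|\mathcal W|\pi^T}\le2^{-N}\pi^{-T}\le\pi.$$
Let $S_1\subseteq V_1$, with $|S_1|\le N$, be chosen from these families and independent randomness. Let $\mathcal A_0$ be a fresh family. By Lemma 7(c) and a union bound,
$$\Pr[M_{\mathcal A_0}(S_1)>\beta]\le d\Big(\pi+\mathbb E\frac1{|\mathcal Z|}\Big)\le2\theta.\tag{16}$$

**Monotone realizations.** On $V_1$, use the constraint $|S|\le N$ and
$$\varphi(S)=cN M_{\mathcal A}(S)+(1-c)|S|.$$
All marginals lie in $[1-c,1]$, and $f(A^*)\ge(1-4\theta)N$. By (16), every algorithm has average value at most $(1-c/e+2\theta)N$. This proves hardness at $1-c/e$.

**Monotonicity in expectation.** Add a disjoint set $V_2$ of size $N$, and let $q=\lceil N/(2\beta)\rceil<N$. Choose a uniformly random $q$-subset $B\subseteq V_2$, independently of $A^*$. Writing $S_i=S\cap V_i$, impose
$$|S_1|\le N,\qquad|S_2|\le N-q.$$
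To generate a realization, draw $\mathcal A$ as above and an independent uniform $j\in B$, and set
$$\varphi(S)=cq\,M_{\mathcal A}(S_1)\,\mathbb 1[j\notin S_2]+(1-c)\frac qN|S_1|+|S_2|.$$
The first term is submodular. Indeed, $M_{\mathcal A}$ is submodular, and adding $j$ lowers its nonnegative marginals to zero. Thus Assumption 1 holds, and all singleton values are at most one.

An element of $V_1$ has singleton value at most $q/N$ and all marginals at least $(1-c)q/N$. An element of $V_2$ has singleton value one and equals $j$ with probability at most $1/q$, so its mean marginals are at least $1-c$. Hence Assumption 3 holds. The feasible set $A^*\cup(V_2\setminus B)$ has value $N-4\theta cq\ge(1-4\theta)N$.

Reveal all sampled pairs $(\mathcal A_t,j_t)$, and evaluate the output on a fresh pair. The two components of the construction are independent, so both (9) and (16) apply. They give
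$$\mathbb E[f(S)]\le\mathbb E\Big[cq\beta\Big(1-\frac{|S_2|}N+\frac Tq\Big)+|S_2|\Big]+2\theta cq+(1-c)q.$$
The bracket increases with $|S_2|$, so we may substitute $|S_2|=N-q$. With $t=q/N$, this yields
$$\mathbb E[f(S)]\le N\big(1-c(t-\beta t^2)\big)+T+2\theta N.$$
Now $t-\beta t^2=\delta-\beta\big(t-\frac1{2\beta}\big)^2\ge\delta-N^{-2}$. Therefore $\mathbb E[f(S)]\le(1-c\delta+4\theta)N$, which proves hardness at $1-c\delta$.

In either construction, take $N=\lfloor r/2\rfloor$ and raise the rank to $r$ by adding unconstrained elements that affect no realization. Then $n=O(r)$ and $\mathrm{OPT}\ge N/2\ge r/6$. Appendix C.2 completes the proof. ∎
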